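\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lf}{\mathcal{L}_{\tilde f}}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Characterization of the Incrementally Exponentially Stable Systems that Admit Uniform Riemannian Contraction Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A globally Lipschitz system that is uniformly globally incrementally exponentially stable is known to have a Riemannian contraction metric with uniform upper and lower bounds. We determine what remains true without the Lipschitz assumption, for forward complete $\mathcal C^1$ systems on Finsler manifolds. A Finsler-Lyapunov function with uniform bounds always exists. A Riemannian one exists if and only if a norm attached to the solutions that escape in finite backward time is equivalent to a lower semicontinuous Euclidean norm. This condition holds for all backward complete systems and for all autonomous systems on complete surfaces. It fails for a smooth autonomous system on $\R^3$, for a smooth time varying system on $\R^2$, and for an explicit cubic polynomial vector field on $\R^7$. Each of these contracts a fixed norm, but has no continuous Riemannian contraction metric with uniform bounds, even a time dependent one.
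\end{abstract}

\section{Introduction and Motivation}

Contraction analysis proves that the solutions of a system converge to each other by showing that tangent vectors shrink. W.~Lohmiller and J.-J.~Slotine \cite{LS} measure tangent vectors with a Riemannian metric, so that the condition to be checked is a matrix inequality. Another line of work uses non-Euclidean norms and their matrix measures \cite{Sontag,DJB}. F.~Forni and R.~Sepulchre \cite{FS} brought the two together through the notion of a Finsler-Lyapunov function (FLF). To conclude uniform exponential convergence in a given distance, one asks that the certificate be \emph{uniform}, that is, bounded above and below by constant multiples of the given metric.

It is natural to ask whether the Finsler theory covers more systems than the Riemannian one. The existing converse theorems do not separate them. V.~Andrieu, B.~Jayawardhana and L.~Praly \cite[Proposition 4]{AJP} construct a uniform Riemannian contraction metric for incrementally exponentially stable autonomous systems on $\R^n$ whose first three derivatives are bounded. D.~Wu and G.-R.~Duan \cite[Theorem 3]{WD} treat time varying systems on manifolds under a global Lipschitz condition, and their FLF can again be taken quadratic. The growth conditions in these theorems exclude every nonlinear polynomial vector field, even $\dot x=-x-x^3$. The converse theorems of P.~Giesl \cite{Giesl} need no growth condition, but give no uniform bounds on unbounded sets. This leaves three questions.

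\begin{itemize}
\item[\textbf{Q1}] Does every uniformly globally incrementally exponentially stable (UGIES) system have a uniform FLF?
\item[\textbf{Q2}] Which UGIES systems have a uniform \emph{Riemannian} contraction metric?
\item[\textbf{Q3}] Is there a single system for which Finsler geometry is indispensable, even if the Riemannian metric may depend on both state and time?
\end{itemize}

We answer them for forward complete $\mathcal C^1$ systems.

\begin{itemize}
\item The answer to Q1 is yes (Theorem \ref{thm:finsler}). This part needs only classical tools.
\item Our main result, Theorem \ref{thm:main}, answers Q2 with a necessary and sufficient condition. The condition involves only the solutions that come in from infinity in finite time, and it contains no differential inequality. It holds for every backward complete system, however fast the Jacobian grows, and for every autonomous system on a complete surface.
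\item The answer to Q3 is yes (Theorems \ref{thm:smooth} and \ref{thm:cubic}), and one example is a cubic polynomial vector field. On Euclidean $\R^n$, the unrestricted converse theorem with uniform Riemannian metrics is true for autonomous systems exactly when $n\le2$, and for time varying systems exactly when $n=1$.
\end{itemize}

\begin{notation}
$\X$: a connected smooth manifold of dimension $n$, without boundary; $F$: a Finsler structure, here any continuous function on $T\X$ that is a norm on each tangent space; $d$: the induced distance; $\R_+=[0,\infty)$; $\phi(t;s,x)$: the solution equal to $x$ at time $s$; $D^+$: the upper right Dini derivative. A quadratic form $A$ is regarded as a function $v\mapsto A(v)$, and $A<B$ means that $A(v)<B(v)$ for all $v\ne0$.
\end{notation}

\section{Preliminaries}

We consider the system
\begin{equation}\label{sys}
\dot x=f(x,t),\qquad x\in\X,\ t\in\R_+,
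\end{equation}
and assume throughout that $f$ is $\mathcal C^1$ and that all solutions are forward complete. As in \cite{WD}, the Lie transport of $v\in T_x\X$ from time $s$ to time $t$ is $\Lie(v)(t;s)=D_x\phi(t;s,x)v$. We also use it for $t<s$, as long as the solution exists. The curves $v(t)=\Lie(v)(t;s)$ solve the complete lift $\tilde f$ of \eqref{sys}, which in coordinates is
\[
\dot x=f(x,t),\qquad \dot v=\frac{\partial f}{\partial x}(x,t)\,v .
\]
We call them \emph{lifted solutions}. The derivative along them, including $\partial/\partial t$, is denoted by $\Lf$.

\begin{definition}
The system \eqref{sys} is \emph{UGIES} with constants $K\ge1$, $\lambda>0$ if
\[
d(\phi(t;s,x_1),\phi(t;s,x_2))\le Ke^{-\lambda(t-s)}d(x_1,x_2)
\]
for all $x_1,x_2\in\X$ and $t\ge s\ge0$.
\end{definition}

In a small chart, $F$ is within a factor close to $1$ of a constant norm. Hence $d(\gamma(h),\gamma(0))/|h|\to F(\gamma'(0))$ for every $\mathcal C^1$ curve $\gamma$. Letting $x_2$ tend to $x_1$ along a curve, we find that a UGIES system satisfies
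\begin{equation}\label{diff}
F(\Lie(v)(t;s))\le Ke^{-\lambda(t-s)}F(v),\qquad t\ge s\ge0 ,
\end{equation}
as in \cite[Lemma 4]{WD}. Conversely, integrating \eqref{diff} along curves gives UGIES.

\begin{definition}
A \emph{candidate FLF} is a continuous function $W:\R_+\times T\X\to\R_+$ that is the square of a norm on each tangent space. It is a \emph{Riemannian metric} if it is quadratic on each tangent space. It is \emph{uniform} if
\begin{equation}\label{unif}
c_1F(v)^2\le W(t,v)\le c_2F(v)^2
\end{equation}
for some constants $c_1,c_2>0$. It \emph{has rate} $\mu\in\R$ if $e^{2\mu t}W(t,v(t))$ is nonincreasing along every lifted solution. A \emph{contraction metric} is a Riemannian metric with a positive rate.
\end{definition}

If $W$ is $\mathcal C^1$, rate $\mu$ means $\Lf W\le-2\mu W$. For $W=v^TM(t,x)v$ on $\R^n$ this is the usual inequality
\[
\dot M+\frac{\partial f}{\partial x}^TM+M\frac{\partial f}{\partial x}\le-2\mu M .
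\]
A uniform candidate FLF with a positive rate gives an estimate of the form \eqref{diff}, hence UGIES \cite{FS}. Our starting point is the following converse.

\begin{theorem}[Wu and Duan {\cite[Theorem 3]{WD}}]\label{thm:WD}
Let $(\X,F)$ be a complete Riemannian manifold. Let $f$ be $\mathcal C^2$ and globally Lipschitz with respect to parallel transport, uniformly in $t$. If \eqref{sys} is UGIES, then for large $T$
\begin{equation}\label{massera}
W(t,v)=\int_t^{t+T}F(\Lie(v)(s;t))^2\,ds
\end{equation}
is a uniform contraction metric.
\end{theorem}

The Lipschitz condition supplies the lower bound in \eqref{unif}. Without it a tangent vector can shrink arbitrarily fast, and \eqref{massera} degenerates.

\section{A Finsler Converse Theorem without Growth Conditions}\label{sec:finsler}

\begin{theorem}\label{thm:finsler}
Let \eqref{sys} be UGIES with constants $K,\lambda$, and let $\mu<\lambda$. There is a uniform candidate FLF with rate $\mu$ which, off the zero section, is $\mathcal C^\infty$ and has a positive definite Hessian on each tangent space. It can be chosen time independent if $f$ is autonomous.
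\end{theorem}

The proof replaces the integral \eqref{massera} by a supremum, in the manner of Yoshizawa \cite{Yoshizawa}, and then smooths the result, in the manner of Wilson \cite{Wilson}. We state the smoothing step separately because it is used again later.

\begin{lemma}\label{lem:smooth}
Let $W$ be a uniform candidate FLF with rate $\nu$ and constants $c_1,c_2$, and let $\mu<\nu$. There is a uniform candidate FLF $\tilde W$ with rate $\mu$, constants $c_1/2,2c_2$, and the regularity stated in Theorem \ref{thm:finsler}. It can be chosen Riemannian if $W$ is, and time independent if $f$ is.
\end{lemma}

\begin{proof}
We first work in a chart, with $z=(t,x)$ in a compact set and $|v|=1$. Put $\xi=(1,f)$ and $J=\partial f/\partial x$. Let $\varrho$ be a smooth probability density on matrices, supported in $|A-I|\le\delta$, and set
\[
W_1(z,v)=\int W(z,Av)\varrho(A)\,dA+\delta|v|^2 .
\]
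This is a squared norm. It is smooth in $v\neq0$, its $v$-derivatives are continuous in $z$, and its Hessian in $v$ is positive definite.

The transition matrix of the lifted system over a time $h$ is $\Phi_h=I+O(h)$, so $A\Phi_h-\Phi_hA=O(\delta h)$. Since $W$ is locally Lipschitz in $v$,
\[
W_1(z(h),\Phi_hv)\le e^{-2\nu h}W_1(z,v)+O(\delta h),
\]
where $z(h)$ is the flow of $\xi$. Integrate against a nonnegative test function, divide by $h$ and let $h\to0$. For each fixed $v$ we obtain, in the sense of distributions,
\[
\xi\cdot\nabla_zW_1+\partial_vW_1\,Jv+2\nu W_1\le O(\delta).
\]
Let $W_2=\kappa_\varepsilon*W_1$ be a mollification in $z$. We use a kernel that samples only later times, so that $t=0$ causes no difficulty. The Friedrichs commutator $\xi\cdot\nabla_zW_2-\kappa_\varepsilon*(\xi\cdot\nabla_zW_1)$ equals
\[
\int\big(W_1(y,v)-W_1(z,v)\big)\big[(\xi(z)-\xi(y))\cdot\nabla\kappa_\varepsilon(z-y)+\kappa_\varepsilon(z-y)\operatorname{div}\xi(y)\big]dy .
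\]
The bracket is bounded in $L^1$, so the commutator tends to zero uniformly. Thus $|W_2-W|$ and the positive part of $\Lf W_2+2\nu W_2$ can be made arbitrarily small.

Take a smooth, locally finite partition of unity $(\chi_i)_{i\ge1}$ on $\R_+\times\X$ with compact supports in charts. Let $W^i$ be such an approximation on the support of $\chi_i$, and put $\tilde W=\sum\chi_iW^i$. Then
\[
\Lf\tilde W+2\nu\tilde W=\sum_i\Big[\chi_i(\Lf W^i+2\nu W^i)+(\xi\cdot\nabla\chi_i)(W^i-W)\Big].
\]
Choose $W^i$ so that $|W^i-W|\le W/2$ and the $i$-th term is at most $2^{-i}(\nu-\mu)W$. Then $\tilde W$ has rate $\mu$. All the operations used preserve quadratic forms.

If $f$ is autonomous, carry this out with a rate $\mu'\in(\mu,\nu)$ and put $\bar W(v)=T^{-1}\int_0^T\tilde W(t,v)\,dt$. We have $\Lf\bar W\le-2\mu'\bar W+\tilde W(0,v)/T$. By uniformity, this is at most $-2\mu\bar W$ for large $T$.
\end{proof}

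\begin{proof}[Proof of Theorem \ref{thm:finsler}]
For $\nu<\lambda$ define
\begin{equation}\label{sup}
V_\nu(t,v)=\sup_{s\ge t}e^{\nu(s-t)}F(\Lie(v)(s;t)).
\end{equation}
By \eqref{diff}, $F\le V_\nu\le KF$, and the supremum can be restricted to $s-t\le(\log K)/(\lambda-\nu)$. So $V_\nu$ is continuous, and $V_\nu^2$ is a uniform candidate FLF with rate $\nu$. Take $\nu>\mu$ and apply Lemma \ref{lem:smooth}.
\end{proof}

\section{The Riemannian Converse Theorem}\label{sec:main}

A maximal solution of \eqref{sys} is defined either on $\R_+$ or on an interval $(t_-,\infty)$ with $t_-\ge0$. In the second case it leaves every compact set as time decreases to $t_-$, and we say that it \emph{escapes}. The system is \emph{backward complete} if no solution escapes.

\begin{definition}[Escape norm]
For $t\ge1$, let $\E_t\subset\X$ be the closed set of points $x$ such that $\phi(\cdot\,;t,x)$ is not defined on all of $[t-1,t]$. For $x\in\E_t$ and $v\in T_x\X$, the \emph{escape norm} of $v$ is
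\[
F^\infty_t(v)=\sup_{t_-<s\le t}F(\Lie(v)(s;t))\in[0,\infty].
\]
\end{definition}

If a solution exists on $[s,t]$, so do the nearby solutions. Hence $F_t^\infty$ is lower semicontinuous on $T\X|_{\E_t}$. For an autonomous system, $\E_t$ and $F_t^\infty$ do not depend on $t$.

An \emph{extended quadratic form} on a vector space is a function that is a positive definite quadratic form on some subspace, possibly $\{0\}$, and equals $+\infty$ off that subspace.

\begin{theorem}\label{thm:main}
Let \eqref{sys} be UGIES with constants $K,\lambda$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\mu<\lambda$ there is a uniform $\mathcal C^\infty$ Riemannian metric with rate $\mu$, which is time independent if $f$ is autonomous.
\item[(b)] There is a uniform continuous Riemannian metric with some rate $\mu\in\R$, possibly negative.
\item[(c)] There is a constant $\Lambda$ and, for each $t\ge1$, a lower semicontinuous function $P_t:T\X|_{\E_t}\to[0,\infty]$ that is an extended quadratic form on each tangent space, such that
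\[
(F_t^\infty)^2\le P_t\le\Lambda(F^\infty_t)^2 .
\]
\end{enumerate}
The ratio $c_2/c_1$ in (a) can be bounded in terms of $n,K,\lambda,\mu,\Lambda$ alone.
\end{theorem}

At each single point, John's theorem \cite{John} provides a form $P_t$ with $\Lambda=n$. The content of (c) is therefore the semicontinuity.

Transported to a fixed tangent space, the norms $V_0$ of \eqref{sup} increase as time runs backward. We have to approximate them by increasing quadratic forms, continuously in the base point. We do this in three lemmas. The first treats a finite chain of norms, the second a compact interval, and the third, which is the main step, a whole backward solution.

\begin{lemma}\label{lem:chain}
Let $p_1\le\dots\le p_N$ be norms on an $n$-dimensional space. There are quadratic forms $Q_1\le\dots\le Q_N$ with $p_k^2\le Q_k\le64^{n-1}p_k^2$.
\end{lemma}

\begin{proof}
For $n=1$ take $Q_k=p_k^2$. Assume the result in dimension $n-1$, with constant $C=64^{n-2}$. Set $k_1=1$, and let $k_{j+1}$ be the first index $k$, if any, such that $p_k\ge2p_{k_j}$ everywhere. This splits the indices into consecutive groups, the $j$-th of which starts at $k_j$.

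The last index of group $j$ fails the test. So there is a vector $e$ with $p_{k_j}(e)=1$ and $p_k(e)\le2$ throughout the group. Choose a linear functional $\ell$ with $\ell(e)=1$ and $|\ell|\le p_{k_j}$. For $w=v-\ell(v)e\in\ker\ell$ and $k$ in the group,
\[
p_k(w)\le3p_k(v),\qquad p_k(v)^2\le8\ell(v)^2+2p_k(w)^2 .
\]
The induction hypothesis gives forms $Q_k'$ on $\ker\ell$. The forms $R_k(v)=8\ell(v)^2+2Q'_k(w)$ are nondecreasing within the group, and $p_k^2\le R_k\le26Cp_k^2$.

For $k$ in group $j$, put $Q_k=R_k+\sum_{i<j}R_{k_{i+1}-1}$. This sequence is nondecreasing. Since $p_{k_{i+1}-1}\le2^{-(j-i-1)}p_k$, we get $Q_k\le26C(1+\frac43)p_k^2\le64Cp_k^2$.
\end{proof}

Below, a family of norms or forms on $T\X$ indexed by $\tau$ is called continuous if it is jointly continuous in $(\tau,v)$.

\begin{lemma}\label{lem:block}
Let $\sigma:\X\to(0,\infty)$ be continuous. Let $q_\tau$, $0\le\tau\le\sigma(x)$, be a continuous family of norms on the spaces $T_x\X$, nondecreasing in $\tau$. There is a continuous nondecreasing family of quadratic forms $Q_\tau$ with $q_\tau^2\le Q_\tau\le64^nq_\tau^2$.
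\end{lemma}

\begin{proof}
Rescale $\tau$ so that $\sigma=1$, and fix $x$. Choose a finite grid in $[0,1]$ such that on $T_x\X$ the norms at consecutive grid points differ by a factor of at most $2$. Apply Lemma \ref{lem:chain} at the grid points, interpolate linearly, and multiply by $5$. The resulting family satisfies $q_\tau^2<Q_\tau<64^nq_\tau^2$ on $T_x\X$.

Extend it as a constant in a local trivialization. By compactness of $[0,1]$ and of the unit sphere, the inequalities persist near $x$. Patch with a partition of unity on $\X$, which preserves both the inequalities and the monotonicity.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\Omega\subset\X\times\R_+$ be an open set whose fibres are intervals $[0,T(x))$ with $0<T(x)\le\infty$. Let $p_\tau$, $(x,\tau)\in\Omega$, be a continuous nondecreasing family of norms, and put $p_\infty=\sup_\tau p_\tau$. Suppose that
\[
p_\infty^2\le P\le\Lambda p_\infty^2,
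\]
where $\Lambda\ge1$ and $P:T\X\to[0,\infty]$ is lower semicontinuous and is an extended quadratic form on each tangent space. Then there is a continuous nondecreasing family of quadratic forms with
\[
p_\tau^2\le Q_\tau\le260\cdot64^n\Lambda^2\,p_\tau^2,\qquad (x,\tau)\in\Omega .
\]
\end{lemma}

\begin{proof}
If $\Omega\neq\X\times\R_+$, use the parameter $\tau+\int_0^\tau\operatorname{dist}((x,s),\Omega^c)^{-1}ds$ in place of $\tau$. It is continuous, strictly increasing and unbounded on each fibre. So we may assume $T\equiv\infty$. Replace $P$ by $2P$ and set $L^2=2\Lambda$. Then $p_\tau^2<P\le L^2p_\infty^2$ for all finite $\tau$.

\textbf{Step 1}: \emph{an interlacing sequence.} Put $\sigma_0=0$, $\sigma_1=1$ and $A_k=0$ for $k\le0$. We construct continuous functions $\sigma_{k+1}\ge\sigma_k+1$ on $\X$ and continuous quadratic forms $A_k$ on $T\X$ such that
\begin{equation}\label{interlace}
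\max\{A_{k-1},\,p_{\sigma_k}^2\}<A_k<P,\qquad A_k<L^2p^2_{\sigma_{k+1}},\qquad k\ge1 .
\end{equation}
Suppose that $\sigma_k$ and $A_{k-1}<P$ are given, and fix $x$. Write $T_x\X=B\oplus B'$, where $B$ is the subspace on which $P$ is finite, and give $B'$ any Euclidean norm. The forms
\[
P^{(m)}(b+b')=(1-1/m)P(b)+m|b'|^2,\qquad m\ge2,
\]
satisfy $P^{(m)}<P$ and increase pointwise to $P$. By compactness of the unit sphere, some $P^{(m)}$ satisfies the first two inequalities required of $A_k$, at the point $x$. In a local trivialization these inequalities persist near $x$. For the inequality against $P$, this uses lower semicontinuity. A partition of unity now gives $A_k$.

Next, $A_k<L^2p_\infty^2$. By compactness again, each $x$ has a $\tau$ such that $A_k<L^2p_\tau^2$ at $x$. This persists at nearby points and for larger $\tau$. Another partition of unity gives $\sigma_{k+1}$.

\textbf{Step 2}: \emph{the construction.} For $k\ge0$ the form $D_k=A_{k+1}-A_{k-1}$ is positive definite. Define
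\[
q^k_\tau(v)^2=\min_{v'+v''=v}\Big\{p_{\min(\tau,\sigma_{k+2})}(v')^2+D_k(v'')\Big\}.
\]
This is a continuous nondecreasing family of norms. It is constant for $\tau\ge\sigma_{k+2}$, and $(q_\tau^k)^2\le\min\{p_\tau^2,D_k\}$. Lemma \ref{lem:block} gives a continuous nondecreasing family of forms $J^k_\tau$, also constant for $\tau\ge\sigma_{k+2}$, with
\[
(q^k_\tau)^2\le J^k_\tau\le64^n(q^k_\tau)^2 .
\]
Let $\chi_0=1$. For $k\ge1$, let $\chi_k(x,\tau)$ equal $0$ for $\tau\le\sigma_{k-1}(x)$, equal $1$ for $\tau\ge\sigma_k(x)$, and be affine in $\tau$ in between. Set
\[
Q_\tau=13L^2\sum_{k\ge0}\chi_kJ^k_\tau .
\]
The sum is locally finite, so $Q_\tau$ is continuous and nondecreasing.

\textbf{Step 3}: \emph{the bounds.} Let $\sigma_k\le\tau\le\sigma_{k+1}$. Then $\chi_j=1$ for $j\le k$ and $\chi_j=0$ for $j\ge k+2$. Moreover,
\begin{equation}\label{tele}
A_{k-1}\le L^2p_\tau^2,\qquad p_\tau^2\le A_{k+1},\qquad \sum_{j\le k-2}D_j=A_{k-1}+A_{k-2}.
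\end{equation}
Bound $(q_\tau^j)^2$ by $D_j$ for $j\le k-2$, and by $p_\tau^2$ for $k-1\le j\le k+1$. This gives
\[
Q_\tau\le13L^2\,64^n(2L^2+3)\,p_\tau^2\le65L^4\,64^np_\tau^2 ,
\]
which is the upper bound.

For the lower bound, first let $j\le k-2$. By \eqref{interlace}, $D_j\le A_{j+1}\le L^2p^2_{\sigma_{j+2}}$. With the decomposition that attains $q^j_\tau(v)$,
\[
D_j(v)^{1/2}\le Lp_{\sigma_{j+2}}(v')+D_j(v'')^{1/2}\le2Lq^j_\tau(v).
\]
Hence $A_{k-1}\le4L^2\sum_{j\le k-2}(q^j_\tau)^2$ by \eqref{tele}. Now take the decomposition that attains $q^k_\tau(v)$. Since $p_\tau^2\le D_k+A_{k-1}$,
\begin{align*}
p_\tau(v)&\le p_\tau(v')+D_k(v'')^{1/2}+A_{k-1}(v-v')^{1/2}\\
&\le(1+L)p_\tau(v')+D_k(v'')^{1/2}+A_{k-1}(v)^{1/2}\\
&\le3Lq^k_\tau(v)+2L\Big(\sum_{j\le k-2}q^j_\tau(v)^2\Big)^{1/2}.
\end{align*}
The Cauchy--Schwarz inequality gives $p_\tau^2\le13L^2\sum_{j\le k}(q_\tau^j)^2\le Q_\tau$.
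\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (a) implies (b).

\textbf{Step 1}: \emph{(b) implies (c).} Let $g$ be the metric in (b). For $v$ over $\E_t$, set
\[
P_t(v)=\sup_{t_-<s\le t}e^{2\mu(s-t)}g\big(s,\Lie(v)(s;t)\big).
\]
The quadratic forms under the supremum increase as $s$ decreases, so their limit is an extended quadratic form. It is lower semicontinuous for the same reason as $F_t^\infty$. Since $t-s\le1$, it lies between $c_1e^{-2|\mu|}(F_t^\infty)^2$ and $c_2e^{2|\mu|}(F_t^\infty)^2$. A constant multiple of it satisfies (c).

\textbf{Step 2}: \emph{(c) implies (b).} Let $V=V_0$ be given by \eqref{sup}. Fix an integer $j\ge2$ and put $t_j=j/2$. For $v\in T_x\X$ define
\[
p_\tau(v)=V\big(t_j-\tau,\Lie(v)(t_j-\tau;t_j)\big)
\]
for those $\tau\in[0,1]$ at which the solution exists. If $x\notin\E_{t_j}$, continue the family by $p_\tau=\tau p_1$ for $\tau\ge1$. The family is continuous and nondecreasing, and its domain is open.

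Over $\E_{t_j}$ we have $F^\infty_{t_j}\le p_\infty\le KF^\infty_{t_j}$. Over the complement, $p_\infty(v)=\infty$ for $v\neq0$. Let $P=K^2P_{t_j}$ over $\E_{t_j}$ and $P=p_\infty^2$ elsewhere. Since $\E_{t_j}$ is closed, $P$ is lower semicontinuous. Lemma \ref{lem:key} therefore gives forms $Q_\tau$. By forward completeness,
\[
g^j(t,w)=Q_{t_j-t}\big(\Lie(w)(t_j;t)\big)
\]
is defined and continuous on all of $[t_j-1,t_j]\times T\X$. It is nonincreasing along lifted solutions, and $V^2\le g^j\le CV^2$ with $C=C(n,K,\Lambda)$.

Put $g=g^2$ for $0\le t\le1/2$. For $i\ge1$ and $i/2\le t\le(i+1)/2$, put
\[
g=(1-\theta)g^{i+1}+\theta g^{i+2},\qquad\theta=2t-i .
\]
Then $g$ is continuous and uniform. For $s<t$ in one of these intervals, every lifted solution satisfies
\[
g(t,v(t))\le\big(1+2C(t-s)\big)g(s,v(s)).
\]
Thus $g$ has rate $-C$.

\textbf{Step 3}: \emph{(b) implies (a).} We may assume that $g$ has rate $-c$ with $c\ge0$. Choose $\nu$ with $\max\{\mu,0\}<\nu<\lambda$ and set
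\[
U(t,v)=\int_t^\infty e^{2\nu(s-t)}g\big(s,\Lie(v)(s;t)\big)\,ds .
\]
By \eqref{diff}, $U$ is a continuous quadratic form with $0\le U\le c_2K^2F^2/(2\lambda-2\nu)$. Along lifted solutions,
\[
\frac{d}{dt}(e^{2\nu t}U)=-e^{2\nu t}g,\qquad D^+(e^{2\nu t}g)\le2(\nu+c)e^{2\nu t}g .
\]
So $g+2(\nu+c)U$ is a uniform Riemannian metric with rate $\nu$. Lemma \ref{lem:smooth} gives (a). The constants in Steps 2 and 3 depend only on the quantities listed in the theorem.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains a dichotomy. Either uniform Riemannian metrics achieve every rate below $\lambda$, or they cannot even certify a finite rate of expansion. The construction also differs from those of \cite{AJP,WD} in that it uses the past of a solution as well as its future. Step 1 of Lemma \ref{lem:key} is a selection argument of the kind found in \cite{Michael}, and the norms $q^k_\tau$ are a version of the parallel sum \cite{AD}.
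\end{remark}

\begin{remark}\label{rem:time}
Sections \ref{sec:finsler} and \ref{sec:main} use stability only through \eqref{diff}. The proofs are unchanged if $F$ depends continuously on $t$ and satisfies \eqref{diff}. The conclusions about time independence then require $F$ to be time independent.
\end{remark}

\section{Systems that Have a Riemannian Metric}

\begin{corollary}\label{cor:pos}
Let \eqref{sys} be UGIES. Statement (a) of Theorem \ref{thm:main} holds in each of the following cases, with $c_2/c_1$ depending only on $n,K,\lambda,\mu$.
\begin{enumerate}
\item The system is backward complete.
\item Along each escaping solution, the lifted solutions for which $F(v(s))$ stays bounded as $s\downarrow t_-$ form a space of dimension at most one. This always holds if $n=1$.
\item The system is autonomous, $(\X,d)$ is complete and $n=2$.
\end{enumerate}
\end{corollary}

\begin{proof}
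In the first case every $\E_t$ is empty. In the second, $F_t^\infty$ is finite on at most a line of each tangent space. A squared norm on a line is quadratic, so (c) holds with $P_t=(F_t^\infty)^2$.

The third case reduces to the second through the fact behind Krasovskii's method: $v(s)=f(x(s))$ is a lifted solution of an autonomous system (cf.\ \cite[Lemma 6]{WD}). If $F(f(x(s)))$ were bounded as $s\downarrow t_-$, then $x(s)$ would converge by completeness, and the solution would not escape. So the bounded lifted solutions form a proper subspace of a two-dimensional space.
\end{proof}

A globally Lipschitz vector field on a complete Riemannian manifold grows at most linearly, and is therefore backward complete. The first case thus recovers the existence statements of Theorem \ref{thm:WD} and of \cite[Proposition 4]{AJP}, with constants that do not involve the derivatives of $f$.

\begin{example}
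Let $f$ be a UGIES polynomial vector field of degree $m\ge2$ on $\R^n$. Suppose that the two largest eigenvalues of the symmetric part of $\partial f/\partial x$ have sum at most $C-c|x|^{m-1}$, with $c>0$. The derivative of $\log(1+|x|)$ is $O((1+|x|)^{m-1})$, so $\int|x|^{m-1}ds$ diverges at the escape time of any escaping solution. The area spanned by two independent lifted solutions therefore tends to infinity as $s\downarrow t_-$. The second case of Corollary \ref{cor:pos} applies, and $f$ has a uniform contraction metric.
\end{example}

For an arbitrary system, any unbounded relaxation of the upper bound at infinity removes the obstruction.

\begin{corollary}\label{cor:weight}
Let \eqref{sys} be UGIES with constants $K,\lambda$, and let $\mu<\lambda$. Let $\omega:\X\to[1,\infty)$ be continuous with compact sublevel sets. There is a $\mathcal C^\infty$ Riemannian metric $g$ with rate $\mu$ and $c_1F^2\le g\le c_2\,\omega F^2$ for some $c_1,c_2>0$. It is time independent if $f$ is.
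\end{corollary}

\begin{proof}
Take $0<\varepsilon<\lambda-\max\{\mu,0\}$ and put
\[
u(t,x)=\inf_s\Big\{\tfrac12\log\omega(\phi(s;t,x))+\varepsilon(t-s)\Big\},
\]
where $s\le t$ ranges over the domain of the solution. For autonomous $f$ we allow negative $s$, so that $u$ does not depend on $t$. Clearly $0\le u\le\frac12\log\omega$.

The function $u$ is upper semicontinuous by continuous dependence of solutions. To see that it is lower semicontinuous, let $(t_k,x_k)\to(t,x)$ and take almost minimizing times $s_k$. The pairs $(s_k,\phi(s_k;t_k,x_k))$ stay in a compact set. By forward completeness, each of their limit points lies on the solution through $(t,x)$, which gives the claim.

Along solutions, $u$ grows at speed at most $\varepsilon$. So $e^uF$ satisfies \eqref{diff} with $\lambda-\varepsilon$ in place of $\lambda$. Along an escaping solution $u\to\infty$ as $s\downarrow t_-$, while $F(v(s))\ge F(v(t))/K$ for $s\le t$. The escape norm of $e^uF$ is thus infinite on all nonzero vectors, and (c) holds for $e^uF$. Apply Theorem \ref{thm:main} and Remark \ref{rem:time}.
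\end{proof}

\begin{remark}\label{rem:strata}
Suppose that $\emptyset=Z_0\subset\dots\subset Z_m=\E_t$ are closed sets, and that over each $Z_i\setminus Z_{i-1}$ there is a form $P_i$ as in (c), with constant $\Lambda\ge1$. The function equal to $\Lambda^{i-1}P_i$ over $Z_i\setminus Z_{i-1}$ is lower semicontinuous, because $F_t^\infty$ is. So it satisfies the requirement of (c) with constant $\Lambda^m$. An autonomous counterexample therefore needs infinitely many layers of discontinuities.
\end{remark}

\section{Systems that Need a Finsler Metric}

In this section $\X=\R^n$ and $F$ is the Euclidean norm. We use a standard fact \cite{Sontag,DJB}: if the matrix measure of $\partial f/\partial x$ in some fixed norm is at most $-\lambda<0$ everywhere, then the system is forward complete and contracts that norm at rate $\lambda$. In particular it is UGIES. For the maximum norm, the matrix measure is $\max_i(J_{ii}+\sum_{j\ne i}|J_{ij}|)$.

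\begin{theorem}\label{thm:smooth}
There exist a $\mathcal C^\infty$ autonomous system on $\R^3$ and a $\mathcal C^\infty$ time varying system on $\R^2$ which contract the maximum norm at rate $1/2$, and which have no uniform continuous Riemannian metric with any rate $\mu\in\R$.
\end{theorem}

\begin{theorem}\label{thm:cubic}
For $w=(w_1,w_2)\in\mathbb C^2$, put $\rho(w)=(\operatorname{Im}w_1)^2+(\operatorname{Im}w_2)^2$. The cubic system
\begin{equation}\label{cubic}
\begin{aligned}
\dot x&=-(1+|x|^2+y^2)x+\tfrac{i}{10}|w|^2x-\rho(w)(x-y),\\
\dot y&=-y,\\
\dot w_1&=-(1+4|w|^2)w_1+i\rho(w)w_1,\\
\dot w_2&=-(1+4|w|^2)w_2+i\sqrt2\,\rho(w)w_2,
\end{aligned}
\end{equation}
with state $(x,y,w)\in\mathbb C\times\R\times\mathbb C^2=\R^7$, contracts the norm $\max\{|x|,|y|+|w|\}+4|w|$ at rate $1$. It has no uniform continuous Riemannian metric with any rate $\mu\in\R$.
\end{theorem}

Both theorems exclude time dependent metrics as well. Both proofs rest on the following consequence of the parallelogram law: for a quadratic form $P$,
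\begin{equation}\label{par}
\max\{P(v+u),P(v-u)\}\ge P(v)+P(u).
\end{equation}
We arrange that this gain is forced infinitely often, as in James's tree argument for Banach spaces \cite{James}.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
\textbf{Step 1}: \emph{a tree of intervals.} To each finite word $\alpha$ in the nonzero integers we attach a closed interval $I_\alpha$ with centre $\eta_\alpha$ and radius $r_\alpha$. The empty word gets $[-1,1]$, and
\[
\eta_{\alpha k}=\eta_\alpha+\sgn(k)2^{-|k|}r_\alpha,\qquad r_{\alpha k}=2^{-|k|-2}r_\alpha .
\]
The intervals $I_{\alpha k}$ are disjoint subsets of $I_\alpha\setminus\{\eta_\alpha\}$. Hence $\eta_\alpha\in I_{\alpha'}$ only if $\alpha'$ is an initial segment of $\alpha$. Also $\eta_{\alpha k}\to\eta_\alpha$ as $k\to\pm\infty$.

From now on words are nonempty, and $\sigma_\alpha$ is the sign of the last letter of $\alpha$. Number the words injectively by integers $m(\alpha)\ge1$ with $m(\alpha k)>m(\alpha)$, and put $t_\alpha=2^{-m(\alpha)-2}$. Choose smooth functions as follows:
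\begin{itemize}
\item $b_\alpha\ge0$ has compact support in $(t_\alpha,2t_\alpha)$ and integral $\log2$;
\item $\chi_\alpha\ge0$ is supported in $I_\alpha$, and $\chi_\alpha(\eta_\alpha)=1$;
\item $\sat:\R\to[-1,1]$ is nondecreasing and constant on $(-\infty,-1]$, with $\sat(0)=0$ and $\sat'(0)=1$.
\end{itemize}
With $\beta_\alpha(t,y)=b_\alpha(t)\chi_\alpha(e^ty)$ and constants $\delta_\alpha\in(0,1]$ to be chosen, define for $t>0$
\[
H(t,x,y)=\sum_\alpha\delta_\alpha\beta_\alpha(t,y)\,\sat\Big(\frac{x-\frac12\sigma_\alpha(y-e^{-t}\eta_\alpha)}{\delta_\alpha}\Big).
\]
At most one term is nonzero at each time, and $H=0$ for $t\ge1/4$.

\textbf{Step 2}: \emph{the two systems.} The function $\zeta(t)=(e^{2t}-1)^{-1/2}$ solves $\dot z=-z-z^3$. Its inverse is $\vartheta(z)=\frac12\log(1+z^{-2})$. The autonomous system is
\[
\dot x=-x-H(\vartheta(z),x,y),\qquad\dot y=-y,\qquad\dot z=-z-z^3,
\]
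where the term $H$ is zero for $z\le1$. It is smooth, since the sum is locally finite in $z$.

The derivative of $e^{-\vartheta(z)}=z/\sqrt{1+z^2}$ is at most $1$. So, where the term $\alpha$ is active, the first row of the Jacobian has diagonal entry $-1-\beta_\alpha\sat'$, and the absolute values of its other entries sum to at most
\[
\beta_\alpha\sat'+\delta_\alpha\big(|\partial_y\beta_\alpha|+|\vartheta'\,\partial_t\beta_\alpha|\big).
\]
Choose $\delta_\alpha$ so that the last term is at most $1/2$. Then the matrix measure is at most $-1/2$.

For the planar system, let $\kappa$ be smooth and nondecreasing, with $\kappa=0$ on $(-\infty,1/2]$ and $\kappa=1$ on $[3/4,\infty)$. Set
\[
\dot x=-x-e^{-t}t^{-2}\kappa(te^tx)-H(t,x-e^{-t}/t,y),\qquad\dot y=-y,
\]
where the last two terms of $\dot x$ are zero at $t=0$. For $(x,y)$ in a bounded set and small $t$, the term with $\kappa$ vanishes and the term with $H$ equals $\sat(-1)\sum\delta_\alpha\beta_\alpha$. Require also that $\delta_\alpha\|\beta_\alpha\|_{\mathcal C^{m(\alpha)}}\le2^{-m(\alpha)}$. Then the vector field is $\mathcal C^\infty$ up to $t=0$. Since $\kappa'\ge0$, its matrix measure is again at most $-1/2$.

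\textbf{Step 3}: \emph{no metric exists.} For $0<t\le1/4$ and $|\eta|\le1$, let $\gamma(t,\eta)$ be the point $(0,e^{-t}\eta,\zeta(t))$ for the first system and $(e^{-t}/t,e^{-t}\eta)$ for the second.

Consider the curve $\gamma(\cdot,\eta_{\alpha k})$ on $(0,t_\alpha]$. The only term of $H$ that it meets is the one with index $\alpha k$, and there the argument of $\sat$ is zero. So the curve is a solution. Along it, the vector $(\delta x,\delta y)=e^{-t}(\xi,1)$, with $\delta z=0$ for the first system, is a lifted solution when
\[
\dot\xi=-b_{\alpha k}(t)\big(\xi-\tfrac12\sgn k\big).
\]
If $\xi(t_{\alpha k})=0$, this gives $\xi(t_\alpha)=\frac14\sgn k$.

Suppose that $g$ is a uniform continuous Riemannian metric with rate $\mu$. Let $G_{t,\eta}(\xi_1,\xi_2)$ be the value of $e^{2\mu t}g(t,\cdot)$ on the vector $(\delta x,\delta y)=e^{-t}(\xi_1,\xi_2)$ at $\gamma(t,\eta)$. These forms are continuous in $(t,\eta)$. They lie between $c(\xi_1^2+\xi_2^2)$ and $C(\xi_1^2+\xi_2^2)$ for some $c,C>0$. Put $M_\alpha=G_{t_\alpha,\eta_\alpha}(0,1)$ and $M=\sup_\alpha M_\alpha\le C$. The lifted solution above gives
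\[
M\ge M_{\alpha k}\ge G_{t_\alpha,\eta_{\alpha k}}\big(\tfrac14\sgn k,1\big).
\]
Letting $k\to\pm\infty$ we get $M\ge G_{t_\alpha,\eta_\alpha}(\pm\frac14,1)$ for both signs. By \eqref{par}, $M\ge M_\alpha+c/16$ for every $\alpha$. This contradicts the definition of $M$.
\end{proof}

A polynomial vector field has no cutoff functions with which to build a tree. In \eqref{cubic} the tree comes from recurrence. The angles of $w$ follow an irrational flow on the torus, slowed down so that it has rest points. Such flows go back to Stepanoff; see \cite{Oxtoby}.

\begin{proof}[Proof of Theorem \ref{thm:cubic}]
\textbf{Step 1}: \emph{contraction.} Put $R^2=|x|^2+y^2$. We have $|\nabla\rho|\le2|w|$ and $4-2\sqrt2>1$. Hence lifted solutions satisfy $D^+|\delta y|=-|\delta y|$ and
\begin{align*}
D^+|\delta w|&\le-(1+|w|^2)|\delta w|,\\
D^+|\delta x|&\le-(1+R^2+\rho)|\delta x|+(R^2+\rho)|\delta y|+\big(\tfrac15|x|+2|x-y|\big)|w||\delta w| .
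\end{align*}
The coefficient of $|\delta w|$ in the last line is at most $4R|w|\le R^2+4|w|^2$. Thus, whenever $|\delta x|\ge|\delta y|+|\delta w|$,
\[
D^+|\delta x|\le-|\delta x|+4|w|^2|\delta w| .
\]
It follows that $N=\max\{|\delta x|,|\delta y|+|\delta w|\}+4|\delta w|$ satisfies $D^+N\le-N$. So the matrix measure in this norm is at most $-1$.

\textbf{Step 2}: \emph{escaping solutions.} The set where $x=y=0$ and $w=r(e^{i\theta_1},e^{i\theta_2})/\sqrt2$ is invariant. On it,
\[
\dot r=-r-4r^3,\qquad\dot\theta=r^2\hat\rho(\theta)\,a,\qquad a=(1,\sqrt2),\qquad\hat\rho(\theta)=\tfrac12(\sin^2\theta_1+\sin^2\theta_2).
\]
The function $\hat\rho$ vanishes exactly on $\pi\mathbb Z^2$, and the line $\R a$ meets this lattice only at the origin.

Start at $t=1$ with $r=1$ and an angle $\theta\in\mathbb T^2=(\R/2\pi\mathbb Z)^2$. The solution escapes within backward time $1/8$, so these initial points belong to $\E_1$. The backward clock $\tau=\int_t^1r^2\,dt'$ runs over all of $\R_+$. At clock time $\tau$ the angle is $\theta-S(\tau)a$, where $S(\tau)=\int_0^\tau\hat\rho\,d\tau'$.

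The lifted solutions with $\delta w=0$ have the form $(\delta x,\delta y)=e^{1-t}(\xi,\eta)$, where $\eta$ is constant and $d\xi/d\tau=-\frac i{10}\xi+\hat\rho\,(\xi-\eta)$. Therefore
\begin{equation}\label{xi}
e^{i\tau/10-S(\tau)}\xi(\tau)=\xi(0)-\eta\int_0^\tau e^{i\tau'/10-S(\tau')}\,dS(\tau').
\end{equation}

The set $\mathcal N=\{\ell a:\ell>0\}$ is dense in $\mathbb T^2$, and each $\theta\in\mathcal N$ has a unique parameter $\ell=\ell(\theta)$. For such $\theta$ the angle converges backward to the rest point $0$, so $S(\tau)\uparrow\ell$. Define
\[
T_\theta(s)=\int_0^s\frac{ds'}{\hat\rho(\theta-s'a)},\qquad c(\theta)=\int_0^{\ell(\theta)}e^{iT_\theta(s)/10-s}\,ds .
\]
Here $T_\theta$ is the inverse of $S$, so $c(\theta)$ is the limit of the integral in \eqref{xi}. Write $(\xi,\eta)_\theta$ for the tangent vector with $\delta x=\xi$, $\delta y=\eta$, $\delta w=0$ at the initial point with angle $\theta\in\mathcal N$. By \eqref{xi}, all these vectors have finite escape norm. The vector $(c(\theta),1)_\theta$ gives $|\xi(\tau)|\le1$ for all $\tau$. Hence
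\begin{equation}\label{esc}
F_1^\infty\big((c(\theta),1)_\theta\big)\le2,\qquad F_1^\infty\big((u,0)_\theta\big)\ge e^{\ell(\theta)}|u| .
\end{equation}

\textbf{Step 3}: \emph{the function $c$ jumps in two opposite directions.} Put
\[
\Gamma=\int_0^\infty\exp\Big(\frac i{10}\int_{\pi/2}^s\frac{ds'}{\hat\rho(s'a)}\Big)e^{-s}\,ds .
\]
For $s\in[\frac15,\pi-\frac15]$, the inner integral is at most $2|\cot s|<10$ in absolute value. This interval has mass greater than $3/4$ for the probability measure $e^{-s}ds$. Thus $\operatorname{Re}\Gamma\ge\frac34\cos1-\frac14>0$.

Fix $\theta=\ell a\in\mathcal N$ and a sign. We claim that there are $\theta^k\in\mathcal N$ with
\begin{equation}\label{jump}
\theta^k\to\theta,\qquad c(\theta^k)\to c(\theta)\pm e^{-\ell}\Gamma .
\end{equation}
Let $\mathcal O$ be the open set of angles $\theta'$ such that $\hat\rho(\theta'-sa)>0$ for $0\le s\le\ell+\pi/2$. The function $T^*(\theta')=T_{\theta'}(\ell+\pi/2)$ is continuous on $\mathcal O$. The set $\mathcal O$ contains $\theta+(h,0)$ for all small $h>0$. Since $\hat\rho$ vanishes quadratically at $0$, Fatou's lemma gives $T^*(\theta+(h,0))\to\infty$ as $h\to0$. So $e^{iT^*/10}$ takes the value $\pm1$ at points of $\mathcal O$ arbitrarily close to $\theta$. As $\mathcal N$ is dense, we can choose $\theta^k\in\mathcal N\cap\mathcal O$ with $\theta^k\to\theta$ and $e^{iT^*(\theta^k)/10}\to\pm1$.

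We have $\ell(\theta^k)>\ell+\pi/2$, and $\hat\rho(\theta-sa)>0$ for every $s>\ell$. Consequently $\ell(\theta^k)\to\infty$. Moreover $T_{\theta^k}(s)\to T_\theta(s)$ for $s<\ell$, and
\[
T_{\theta^k}(\ell+s)-T^*(\theta^k)\to\int_{\pi/2}^s\frac{ds'}{\hat\rho(s'a)}\qquad\text{for }s>0 .
\]
Split the integral defining $c(\theta^k)$ at $s=\ell$. Dominated convergence gives \eqref{jump}.

\textbf{Step 4}: \emph{condition (c) fails.} Suppose that $P=P_1$ is as in (c). Put $M(\theta)=P((c(\theta),1)_\theta)$ for $\theta\in\mathcal N$. By \eqref{esc}, $\bar M=\sup_{\mathcal N}M\le4\Lambda$. By \eqref{jump} and lower semicontinuity,
\[
\bar M\ge P\big((c(\theta)\pm e^{-\ell(\theta)}\Gamma,\,1)_\theta\big)
\]
for both signs. Then \eqref{par} and \eqref{esc} give $\bar M\ge M(\theta)+|\Gamma|^2$ for every $\theta\in\mathcal N$, which is impossible. By Theorem \ref{thm:main}, (b) fails as well.
\end{proof}

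\begin{corollary}
Consider forward complete $\mathcal C^1$ systems on Euclidean $\R^n$. Every autonomous UGIES system has a uniform contraction metric if and only if $n\le2$. Every time varying UGIES system has one if and only if $n=1$.
\end{corollary}

\begin{proof}
The positive statements follow from Corollary \ref{cor:pos}. For the negative ones, append coordinates with $\dot u=-u$ to the systems of Theorem \ref{thm:smooth}. A uniform metric for the enlarged system would restrict to one on the invariant subspace $u=0$.
\end{proof}

\begin{remark}
In both systems of Theorem \ref{thm:smooth}, the bounded lifted solutions along an escaping solution form a space of dimension at most two. So the dimension one in Corollary \ref{cor:pos} cannot be raised. Likewise, the weight $\omega$ cannot be dropped from Corollary \ref{cor:weight}.
\end{remark}

\begin{remark}
The familiar separations between quadratic and nonquadratic certificates restrict the metric. For instance, a stable switched linear system may have no quadratic Lyapunov function common to all its modes \cite{DM}. For each fixed switching signal, however, \eqref{massera} gives a uniform time dependent one. Theorems \ref{thm:smooth} and \ref{thm:cubic} concern a single system and allow any continuous dependence on state and time. Their mechanism is closer to the online approximation of growing convex bodies by growing ellipsoids \cite{MMO}. A continuous metric must take almost the same value on nearby solutions whose pasts differ only close to the escape time.
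\end{remark}

\section{Conclusion}

We have determined what becomes of the exponential converse theorem of \cite{WD} when the Lipschitz assumption is removed. For forward complete $\mathcal C^1$ systems, UGIES is always equivalent to the existence of a uniform Finsler-Lyapunov function with a positive rate. A uniform Riemannian contraction metric exists exactly when, in addition, the squared escape norm is equivalent to a lower semicontinuous extended quadratic form. This is automatic for backward complete systems and for autonomous systems on complete surfaces, and it can fail for a cubic vector field. For uniform estimates, the framework of \cite{FS} is thus strictly more general than the Riemannian one. We do not know the smallest dimension of an autonomous polynomial counterexample, which by our results lies between $3$ and $7$.

\end{document}
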